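# The exact minimum of the multimodal dictionary learning objective for orthogonal Tucker models with sparse Gaussian cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Traoré, Berar and Rakotomamonjy learn one dictionary per tensor mode by minimizing an expected $\ell_1$ coding loss plus a Frobenius penalty. They allow dictionaries of any size and give a stationarity guarantee. We determine how low their objective can be made for noiseless tensors with orthonormal factors and a randomly masked standard Gaussian core, whose entries are equally likely to be active. For every order, sparsity level and choice of the two penalty weights, we prove a lower bound valid for all dictionary sizes. Rescaled copies of the generating factors attain it. If the zero dictionary is not optimal and the mask satisfies a mild pairwise condition, these are the only global minimizers, up to signs, permutations and zero columns. The proof rests on a sharp bound for the mean squared distance from a Gaussian vector to an intersection of slabs.

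*Keywords:* tensor, dictionary learning, lower bound, overcompleteness, global identifiability, Gaussian width

## 1. Introduction

Multimodal dictionary learning represents each tensor of a data set by a sparse core and one dictionary matrix per mode. The online method of [1] extends the matrix algorithm of [2] to this setting. It places no condition on the number of atoms, and it controls their norms by a squared Frobenius penalty. Its guarantee concerns stationary points, one of which is the zero dictionary. This leaves open how much a better optimizer, or a larger dictionary, could gain.

Earlier results on the minimizers of such criteria fall into two classes. Those of the first class are local. They place a local minimum at or near the generating dictionary, whose size is known [3, 4, 5], and they have been extended to Kronecker dictionaries [6]. For square dictionaries with unit atoms, Wang, Wu and Yu [7] characterize the generating dictionary as the only sharp local minimum. They also show that it need not be a global minimum.

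Results of the second class are global, but they concern other criteria. These include row-by-row recovery of square dictionaries [8, 9], the $\ell_4$ norm on the orthogonal group [10], volume criteria [11, 12], and regularizers tied to a convex problem [13]. Several of these works allow non-orthogonal dictionaries, which we do not. We know of no result that gives the global minimum of the criterion of [1] for Bernoulli–Gaussian data at all sparsity levels, even with one mode.

The underlying question is geometric. Vaaler's theorem [14] bounds the volume of cube sections from below, and sharp bounds were recently obtained for their surface area [15] and for the volume of their polars [16]. We need a bound on a Gaussian distance when only the trace of the frame operator is prescribed. Unlike volume, this quantity cannot be reduced to the case of cube sections by a linear map.

The contributions are as follows.

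1. For the model of Section 3, we compute the infimum of the objective of [1] over all dictionary sizes. Under the two further conditions of Theorem 1, we identify all its minimizers.
2. We prove the sharp Gaussian inequality behind this result, with its equality cases (Theorem 2).
3. We deduce that the cube has the least mean width among origin-symmetric polytopes with a given sum of inverse squared facet distances (Corollary 3).

## 2. Notations

Tensors are written $\boldsymbol{\mathcal X}$, matrices $\mathbf A$ and vectors $\mathbf a$. The product of $\boldsymbol{\mathcal G}$ with $\mathbf A^{(n)}$ along each mode $n=1,\dots,N$ is written $\boldsymbol{\mathcal G}\times_n\mathbf A^{(n)}$. The entrywise product is $\odot$, the Euclidean norm is $|\cdot|$, and $\|F\|_2=(\mathbb E|F|^2)^{1/2}$ for a random variable or vector $F$. Throughout, $u$ is a standard normal variable, $\mathbf g$ is a standard normal vector, and $\mu=\sqrt{2/\pi}$.

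For $s\ge0$ and $\beta>0$, put
$$\Gamma(s)=\mathbb E\,(|u|-s^{-1/2})_+^2,\qquad \nu(\beta)=\max_{s\ge0}\,[\Gamma(s)-\beta s],\qquad \beta_c=\max_{s>0}\Gamma(s)/s,$$
with $\Gamma(0)=0$. Let $\widehat\Gamma$ be the least concave majorant of $\Gamma$. For $\beta<\beta_c$, the maximum defining $\nu(\beta)$ is positive and is attained at a single point $s_\beta$ (Property 1).

## 3. Multimodal dictionary learning

### 3.1. The objective

Let $\alpha>0$ and $0<\theta<1$. For $\mathbf A^{(n)}\in\mathbb R^{I_n\times J_n}$, the objective analysed in [1] is
$$f(\mathbf A^{(1)},\dots,\mathbf A^{(N)})=\mathbb E\min_{\boldsymbol{\mathcal G}}\Big[\tfrac12\|\boldsymbol{\mathcal X}-\boldsymbol{\mathcal G}\times_n\mathbf A^{(n)}\|_F^2+\alpha\theta\|\boldsymbol{\mathcal G}\|_1\Big]+\frac{\alpha(1-\theta)}2\sum_{n=1}^N\|\mathbf A^{(n)}\|_F^2 .$$

### 3.2. The data

We take $\boldsymbol{\mathcal X}=(\boldsymbol{\mathcal M}\odot\boldsymbol{\mathcal Z})\times_n\mathbf U^{(n)}$ under the following assumptions.

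- Each $\mathbf U^{(n)}\in\mathbb R^{I_n\times R_n}$ has orthonormal columns. We write $D=\prod_nR_n$.
- The entries of $\boldsymbol{\mathcal Z}$ are independent standard normal variables.
- The mask $\boldsymbol{\mathcal M}$ has entries in $\{0,1\}$ and is independent of $\boldsymbol{\mathcal Z}$. Every entry has mean $p\in(0,1]$. The entries may be dependent.

The mask is *separating* if $0<\mathbb P(\boldsymbol{\mathcal M}_i=\boldsymbol{\mathcal M}_{i'}=1)<p$ for all $i\ne i'$. Independent entries with $p<1$ give a separating mask. So does a uniformly random support of fixed size between $2$ and $D-1$.

### 3.3. Sparse coding as a projection

For $\mathbf A\in\mathbb R^{d\times J}$ with columns $\mathbf a_j$, let $K_{\mathbf A}=\{\mathbf y:|\langle\mathbf a_j,\mathbf y\rangle|\le1\text{ for all }j\}$. Lasso duality [17] gives
$$\ell(\mathbf x,\mathbf A):=\min_{\mathbf z}\big[\tfrac12|\mathbf x-\mathbf A\mathbf z|^2+\|\mathbf z\|_1\big]=\tfrac12|\mathbf x|^2-\tfrac12\operatorname{dist}(\mathbf x,K_{\mathbf A})^2 .\tag{1}$$
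We set $\Lambda(\mathbf A)=\mathbb E\operatorname{dist}(\mathbf g,K_{\mathbf A})^2$.

## 4. Theoretical result

Define
$$F(s)=\frac{pD}2\big(1-\Gamma(s)\big)+\frac{N\alpha(1-\theta)}2\big(\alpha^2\theta^2Ds\big)^{1/N},\qquad f^\star=\min_{s\ge0}F(s).$$

**Theorem 1.** *Under the assumptions of Section 3.2, the following statements hold.*

*(i) $f\ge f^\star$ for all sizes $J_1,\dots,J_N$ and all dictionaries.*

*(ii) Let $s$ minimize $F$, and put $c_n=R_n^{-1/2}(\alpha^2\theta^2Ds)^{1/(2N)}$. Then the dictionaries $\mathbf A^{(n)}=c_n\mathbf U^{(n)}$ attain $f^\star$.*

*(iii) Suppose that $f^\star<f(\mathbf 0)=pD/2$ and that the mask is separating. Then all dictionaries attaining $f^\star$ are obtained from those in (ii) by permuting columns, changing their signs and inserting zero columns.*

The theorem follows from an inequality for a single matrix.

**Theorem 2.** *For all $d,J\ge1$, all $\mathbf A\in\mathbb R^{d\times J}$ and all $0<\beta<\beta_c$,*
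$$\Lambda(\mathbf A)\le d\,\nu(\beta)+\beta\|\mathbf A\|_F^2 .\tag{2}$$
*Equality holds if and only if the nonzero columns of $\mathbf A$ form an orthogonal basis of $\mathbb R^d$ and all have squared norm $s_\beta$. In particular, $\Lambda(\mathbf A)\le d\,\widehat\Gamma(\|\mathbf A\|_F^2/d)$.*

### Sketch of the proof

**First step.** We choose an extremal pair $(\mathbf A,\beta)$. On each line parallel to an atom, the coefficient of that atom is a soft threshold. Jensen's inequality then compares the squared norm of the atom with its probability of being active. This settles the case $s_\beta^{-1/2}\ge0.15$.

**Second step.** For small $\beta$ the comparison falls short: it gives an exponent close to $\pi/2$ where $3/2$ is needed. We recover the difference from a trace identity that couples the linear parts of the code and of the residual. The unbounded terms in this identity are controlled by projecting onto a second intersection of slabs.

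Complete proofs are given in the appendices.

## 5. Extensions

### 5.1. Exact representations

**Corollary 3.** *If $\mathbf A\in\mathbb R^{d\times J}$ has rank $d$, then*
$$\mathbb E\min\{\|\mathbf z\|_1:\mathbf A\mathbf z=\mathbf g\}=\mathbb E\max_{\mathbf y\in K_{\mathbf A}}\langle\mathbf g,\mathbf y\rangle\ \ge\ \sqrt{2/\pi}\;\frac{d^{3/2}}{\|\mathbf A\|_F}.$$
*Nonzero multiples of orthogonal matrices give equality.*

*Proof.* The identity is linear programming duality. Normalize so that $\|\mathbf A\|_F^2=d$. For $t>0$, the left side is at least
$$t^{-1}\mathbb E\,\ell(\mathbf g,\mathbf A/t)\ge d\,\big(1-\widehat\Gamma(t^{-2})\big)/(2t),$$
which tends to $\mu d$ as $t\to0$. ∎

The faces of the $j$-th slab lie at distance $1/|\mathbf a_j|$ from the origin, so this is the mean width statement of the introduction. For comparison, the volume bound of [16] and the maximum entropy inequality give the constant $\sqrt{\pi/(2e)}\approx0.760$, whereas $\sqrt{2/\pi}\approx0.798$.

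### 5.2. Collapse to the zero dictionary

By Theorem 1, the zero dictionary is optimal over all sizes exactly when
$$N\alpha(1-\theta)(\alpha\theta)^{2/N}\ \ge\ pD^{1-1/N}\max_{s>0}s^{-1/N}\Gamma(s).$$

### 5.3. Other coefficient laws

Some assumption on the law of the core is needed. Let $N=1$, let $\mathbf x$ be uniform on $\{-1,1\}^2$, and let $0<t<\sqrt2$. For $\mathbf A=\mathbf I/t$, the squared distance in (1) is $2(1-t)_+^2$. A rotation by $\pi/4$ raises it to $(\sqrt2-t)^2$ and leaves the penalty unchanged.

## 6. Conclusion

On the model of Section 3.2, neither overcompleteness nor a better optimizer can bring the objective of [1] below its value at the rescaled generating factors. Under the conditions of Theorem 1(iii), every global minimizer also has the correct number of nonzero atoms in each mode.

These statements concern the expected objective. We do not show that the online algorithm reaches its minimum. Additive noise, unequal variances and non-orthogonal factors are not treated.

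## Appendix A. Supplemental notations and quoted results

Let $\phi$ be the standard normal density and $Q$ its upper tail. Put
$$\Psi(x)=\phi(x)-xQ(x),\qquad M=Q/\phi,\qquad m=\Psi/Q,\qquad \mathcal E=M/m,$$
$$b=2Q,\qquad h=1-b,\qquad \chi=2\Psi .$$
The numerical bounds below follow from these values.

| $x$ | 0.15 | 1 | 1.2 | 1.47 | 1.6 | 2.6 |
|---|---|---|---|---|---|---|
| $\phi$ | .394479 | .241971 | .194186 | .135418 | .110921 | .0135830 |
| $Q$ | .440382 | .158655 | .115070 | .070781 | .054799 | .0046612 |

We use three known results.

**Theorem I** [18]. *The function $1/M$ satisfies $0<(1/M)'<1$ and $(1/M)''>0$.*

We have $(1/M)'=1/\mathcal E$ and $m'=1/\mathcal E-1$, so $M$, $m$ and $\mathcal E$ are strictly decreasing. The inequality $(1/M)''>0$ is equivalent to $m(x)>2/(x+\sqrt{x^2+8})$.

**Theorem II** [17, 19]. *A vector $\mathbf z$ is a minimizer in (1) if and only if $\mathbf y=\mathbf x-\mathbf A\mathbf z$ lies in $K_{\mathbf A}$ and $z_j\langle\mathbf a_j,\mathbf y\rangle=|z_j|$ for all $j$. In that case $\mathbf y$ is the projection of $\mathbf x$ onto $K_{\mathbf A}$. For almost every $\mathbf A$, the minimizer is unique for all $\mathbf x$.*

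**Theorem III** (Gaussian Poincaré inequality). *If $F$ is Lipschitz, then $\operatorname{Var}F(\mathbf g)\le\mathbb E|\nabla F(\mathbf g)|^2$.*

We call the minimizers in (1) *codes*. They satisfy $\|\mathbf z\|_1\le|\mathbf x|^2/2$. This gives the integrability needed below and shows that $\Lambda$ is continuous.

Since $\mathcal E(0)=\pi/2$ and $\mathcal E(0.15)<1.497$, there is a unique $t_*\in(0,0.15)$ with $\mathcal E(t_*)=3/2$. For $0<r\le t_*$,
$$b(r)\ge0.8807,\quad h(r)b(r)\le0.106,\quad \frac r{h(r)}\le1.2581,\quad \chi(r)\ge0.823\mu,\quad r\,m(r)\le h(r).\tag{A.1}$$
The last bound holds because $m(r)\le\mu-r/3$ and $h(r)\ge\mu r(1-r^2/6)$.

For $r\ge0$, define $\psi_r$ by
$$\psi_r(X)=\Psi(T)/\Psi(r)\quad\text{when}\quad X=1-Q(T)/Q(r),\quad T\in(-\infty,\infty].$$
We fix $c=0.418$.

## Appendix B. Useful properties

### B.1. Functions of one variable

**Property 1.** *There is an $s_c>0$ such that $\widehat\Gamma(s)=\beta_cs$ on $[0,s_c]$ and $\widehat\Gamma=\Gamma$ on $[s_c,\infty)$. The function $\widehat\Gamma$ is $C^1$. The map $\beta\mapsto s_\beta$ is a bijection from $(0,\beta_c)$ onto $(s_c,\infty)$, with $\nu'(\beta)=-s_\beta$ and $\nu(0^+)=1$. If $t=s_\beta^{-1/2}$, then $\beta=t^3\chi(t)$ and $\nu(\beta)=b(t)-2t\chi(t)$.*

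*Proof.* With $t=s^{-1/2}$, we have $\Gamma(s)=b(t)-t\chi(t)$ and $\Gamma'(s)=t^3\chi(t)$. The last expression is strictly log-concave in $t$, because $(\log\chi)'=-1/m$, and it vanishes at $0$ and at $\infty$. So $\Gamma$ increases from $0$ to $1$, and is strictly convex and then strictly concave. All the claims follow. ∎

**Property 2.** *The function $\psi_r$ is decreasing and strictly convex, with $\psi_r(0)=1$ and $\psi_r'=-M(T)/m(r)$. Let $0<\epsilon<1$ and $\rho=1-\epsilon$.*

*(i) $\psi_r(\epsilon)\ge\psi_0(\epsilon)\ge\rho^{\pi/2}$. If $r\ge t_*$, then $\psi_r(\epsilon)>\rho^{3/2}$.*

*(ii) If $r\le t_*$, then $\psi_r''\ge2c$.*

*(iii) If $r\le t_*$ and $\epsilon\le0.15$, then $\psi_r(\epsilon)\ge\psi_0(\epsilon)\,(1+h(r)\epsilon/8)$.*

*(iv) $\psi_0(\epsilon)\ge1-\frac\pi2\epsilon+\epsilon^2\max(G_1,G_2)$, where $G_1=0.785-0.412\epsilon$ and $G_2=0.695-0.137\epsilon$.*

*Proof.* Differentiation gives the formula for $\psi_r'$ and
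$$\psi_r''=\frac{Q(r)^2}{\Psi(r)}\cdot\frac{\Psi(T)}{\phi(T)^2}.$$

(i) Write $\mathcal E[x]=\mathcal E(b^{-1}(x))$, which increases with $x$. Then
$$\log\psi_r(\epsilon)=-\int_\rho^1\mathcal E[b(r)x]\,\frac{dx}x,\tag{B.1}$$
and the claims follow.

(ii) The first factor of $\psi_r''$ decreases in $r$ because $\mathcal E<2$, so it is at least $0.5905$. The function $\Psi(T)/\phi(T)=\int_0^\infty xe^{-Tx-x^2/2}dx$ is log-convex, so $(\log(\Psi/\phi^2))''\ge1$. At $T=1$, $\Psi/\phi^2$ exceeds $1.4229$ and its logarithmic derivative lies in $(0,0.096)$. Hence $\Psi/\phi^2\ge1.4229\,e^{-0.096^2/2}\ge1.416$ everywhere. Finally, $0.5905\cdot1.416\ge2c$.

(iii) We have $x\,\frac d{dx}\mathcal E[x]=M^2-\mathcal E(\mathcal E-1)$ and $M^2\ge\pi x^2/2$. Use $\mathcal E\le\pi/2$ for $x\in[0.88,1]$ and $\mathcal E\le3/2$ for $x\in[0.748,0.88]$. In both ranges $x\,\frac d{dx}\mathcal E[x]\ge1/8$. Thus $\mathcal E[x]-\mathcal E[b(r)x]\ge h(r)/8$ for $0.85\le x\le1$, and (B.1) gives the claim.

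(iv) The fourth derivative of $\psi_0$ has the sign of $(3+6T^2)m(T)-4T$. By Theorem I, this is positive for $T\ge0$, since $3+4T^2>2T\sqrt{T^2+8}$. Therefore
$$G(\epsilon):=\frac{\psi_0(\epsilon)-1+\pi\epsilon/2}{\epsilon^2}=\int_0^1(1-x)\,\psi_0''(x\epsilon)\,dx$$
is convex. Its tangent at $0$ is $\pi/4-\pi^2\epsilon/24$. At $\epsilon=h(1.2)\approx0.76986$, its value is $0.5904$ and its slope is $-0.1366$, to four decimals. These two tangents lie above $G_1$ and $G_2$. ∎

For $0\le\rho\le1$, define
$$k(\rho)=1.09\rho+\frac18+\max_{x\in\{0,\,2.37\}}\frac{(1.09\rho-x/8)^2}{2.69-1.09\rho-x^2/8}.$$
This function is convex and smaller than $2$. Completing the square gives
$$1.09\rho(\delta+w)^2+\tfrac18(x\delta-w)^2\le2.69\,\delta^2+k(\rho)w^2\tag{B.2}$$
for all real $\delta,w$ and $x\in\{0,2.37\}$. By convexity in $x$, (B.2) holds for all $x\in[0,2.37]$.

**Property 3.** *If $0<r\le t_*$, $0\le\epsilon\le0.86$ and $\rho=1-\epsilon$, then*
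$$6.5\,\psi_r(\epsilon)+\rho-7.5\rho^{3/2}\ \ge\ 0.801\,h(r)b(r)\rho\epsilon+k(\rho)\epsilon^2+0.004\,\epsilon .$$

*Proof.* Let $P(\epsilon)=k(\rho)+7.5\,(\rho^{3/2}-1+\frac32\epsilon)/\epsilon^2$. The second term has a power series with positive coefficients, so $P$ is convex. Since $10.25-3.25\pi\ge0.0398$,
$$6.5\,\psi_0(\epsilon)+\rho-7.5\rho^{3/2}-k(\rho)\epsilon^2\ge0.0398\,\epsilon+\epsilon^2(6.5\,G-P).$$
In the following table, the first two rows are rounded up and the last two are rounded down.

| $\epsilon$ | 0 | 0.15 | 1/3 | 0.86 |
|---|---|---|---|---|
| $P$ | 4.771 | 4.426 | 4.113 | 3.761 |
| $P+0.05/\epsilon-0.085$ | | 4.674 | 4.178 | 3.734 |
| $6.5\,G_1$ | 5.102 | 4.700 | 4.209 | |
| $6.5\,G_2$ | | | 4.220 | 3.751 |

On $[0,0.15]$, convexity gives $6.5\,G\ge P$. By Property 2(i) and (iii), replacing $\psi_0$ with $\psi_r$ adds at least $0.74\,h(r)\rho\epsilon$. This suffices, because $(0.801-0.74)h(r)+0.004<0.0398$.

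On $[0.15,1/3]$ and on $[1/3,0.86]$, convexity gives $6.5\,G-P\ge0.05/\epsilon-0.085$. The lower bound is then at least $(0.0048+0.085\rho)\epsilon$. This suffices by (A.1) and $\psi_r\ge\psi_0$. ∎

### B.2. One atom

Let $\mathbf A$ have nonzero columns, and suppose that the code $\mathbf z$ of $\mathbf g$ is almost surely unique. Write $\mathbf y=\mathbf g-\mathbf A\mathbf z$. For a fixed atom $j$, put
$$t_j=1/|\mathbf a_j|,\quad \mathbf n=t_j\mathbf a_j,\quad u=\langle\mathbf n,\mathbf g\rangle,\quad \zeta=z_j/t_j,\quad \eta=\langle\mathbf n,\mathbf y\rangle,\quad q=\mathbb P(\zeta\ne0).$$
We restore the index $j$ when summing over atoms. A bar denotes averaging over $u$ with $\mathbf g-u\mathbf n$ fixed, that is, along a line parallel to the atom. Let $\Pi F=\langle\mathbb E[F\mathbf g],\mathbf g\rangle$ be the orthogonal projection of $F$ onto the linear functions.

**Property 4.** *On almost every line there are thresholds $T_\pm\in(-\infty,\infty]$ such that*
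$$\zeta=(u-T_+)_+-(-u-T_-)_+ .$$
*The function $\eta$ is nondecreasing and 1-Lipschitz in $u$, with values in $[-t_j,t_j]$. It equals $t_j$ for $u\ge T_+$ and $-t_j$ for $u\le-T_-$. The thresholds $T_+$ and $T_-$ have the same law, and*
$$\mathbb E[u\zeta]=q,\qquad \Lambda(\mathbf A)=\sum_j\big(q_j-t_j\mathbb E|\zeta_j|\big),\qquad q-t_j\mathbb E|\zeta|\le\Gamma(|\mathbf a_j|^2).\tag{B.3}$$
*Consequently, $\Lambda(\mathbf A)\le\sum_j\Gamma(|\mathbf a_j|^2)$ for every matrix $\mathbf A$.*

The first identity is an atom-wise form of the degrees-of-freedom formula of [17]. The last statement is an additive analogue of Šidák's inequality [20].

*Proof.* Projections onto convex sets are monotone and 1-Lipschitz. Suppose $\zeta(u_0)>0$. By Theorem II, for every $u\ge u_0-\zeta(u_0)$ we obtain a code by keeping $\mathbf y$ and the other coefficients and taking $\zeta=\zeta(u_0)+u-u_0$. Uniqueness then gives the stated form. The symmetry $\mathbf g\mapsto-\mathbf g$ exchanges $T_+$ and $T_-$.

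Integration gives
$$\overline{u\zeta}=Q(T_+)+Q(T_-),\qquad \overline{|\zeta|}=\Psi(T_+)+\Psi(T_-),\qquad \bar\zeta=\Psi(T_+)-\Psi(T_-).$$
Since $\Lambda=\mathbb E\langle\mathbf A\mathbf z,\mathbf g-\mathbf y\rangle$, both identities in (B.3) follow.

For the inequality, the Lipschitz bound gives $T_++T_-\ge2t_j$. The function $L=Q-t_j\Psi$ decreases on $[t_j,\infty)$, and $L''(x)=(x-t_j)\phi(x)$. For $x\ge0$,
$$L(t_j+x)+L(t_j-x)-2L(t_j)=\int_0^x(x-w)\,w\,[\phi(t_j+w)-\phi(t_j-w)]\,dw\le0 .$$
Hence $L(T_+)+L(T_-)\le2L(t_j)=\Gamma(|\mathbf a_j|^2)$. The last statement extends to all matrices by Theorem II and continuity. ∎

Call a function of $u$ a *ramp of height $r$* if it has the properties listed for $\eta$ in Property 4, with $r$ in place of $t_j$ and the same thresholds. For $0<r\le t_j$, the function $(r/t_j)\eta$ is such a ramp.

**Property 5.** *Let $\tilde\eta$ be a ramp of height $r$, and put $e=1-Q(T_+)-Q(T_-)-\overline{u\tilde\eta}$.*

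*(i) We have $e\ge0$, $\ 0\le\overline{u\tilde\eta}\le h(r)$, and $\ \overline{\tilde\eta^2}\ge h(r)-r\chi(r)-r^2e$.*

*(ii) Let $r\le t_*$ and $X_\pm=1-Q(T_\pm)/Q(r)$. On each line there is an auxiliary random variable $v\in\operatorname{conv}\{0,X_+,-X_-\}$ whose first two moments $\bar v$ and $\overline{v^2}$ satisfy*
$$\overline{\tilde\eta}=-r\bar v,\qquad h(r)-\overline{u\tilde\eta}\le\tfrac12r^2e+0.855\,r\,\overline{v^2}.$$

*Proof.* (i) We have $\overline{u\tilde\eta}=\int\tilde\eta'\phi$ and $e=\int_{-T_-}^{T_+}(1-\tilde\eta')\phi$. A function with values in $[0,1]$ and Lebesgue integral at most $2\xi$ has Gaussian integral at most $h(\xi)$. This gives $\overline{u\tilde\eta}\le h(r)$ and, on each line,
$$\mathbb P(-\xi\le\tilde\eta<\xi)\le h(\xi)+e\qquad(0<\xi<r).\tag{B.4}$$
Integrating (B.4) against $2\xi\,d\xi$ gives the last bound, since $\mathbb E\min(u^2,r^2)=h(r)-r\chi(r)$.

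(ii) For $|\xi|<r$, let $x_\xi=\inf\{u:\tilde\eta(u)\ge\xi\}\in[-\infty,\infty]$. Then $x_\xi-\xi$ is nondecreasing and lies in $[r-T_-,\,T_+-r]$. Put $U(\xi)=Q(\xi)-Q(x_\xi)$. From $\tilde\eta=\frac12\int_{-r}^r\operatorname{sign}(u-x_\xi)\,d\xi$ we get
$$\overline{\tilde\eta}=-\int_{-r}^rU\,d\xi,\qquad h(r)-\overline{u\tilde\eta}=\int_{-r}^r\xi\,U\,d\xi+\int_{-r}^r\!\int_\xi^{x_\xi}(x-\xi)\phi(x)\,dx\,d\xi .$$
By (B.4), $U(\xi)-U(-\xi)\le e$ for $\xi>0$. So $\int\xi\,U\,d\xi\le r^2e/2$.

Write $U(\xi)=Q(\pm\xi)\,v(\xi)$, with the plus sign exactly when $x_\xi\ge\xi$. In the plus case, log-concavity of $Q$ gives
$$0\le v\le1-Q(\xi+T_+-r)/Q(\xi)\le X_+ .$$
In the minus case, $-X_-\le v\le0$ by symmetry.

In the plus case, Taylor's formula writes the inner integral above as
$$Q(\xi)\,v^2\int_0^1(1-w)\,\frac{Q(\xi)}{\phi\circ Q^{-1}\big((1-wv)Q(\xi)\big)}\,dw .$$
Since $\phi\circ Q^{-1}$ is concave, the last integral is convex in $v\in[0,1]$. Its endpoint values are $M(\xi)/2$ and $m(\xi)$, and both are below $0.855$ for $\xi\ge-0.15$. The minus case is symmetric.

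The sign is nondecreasing in $\xi$, so the measure $Q(\pm\xi)\,d\xi/r$ has mass at most $1$. Draw $\xi$ from this measure, and give the missing mass to the value $v=0$. ∎

Now fix $0<r\le\min(t_*,t_j)$ and put $\tilde\eta=(r/t_j)\eta$. Let
$$\epsilon=\mathbb EX_\pm=1-q/b(r),\qquad V=\operatorname{Var}X_\pm,$$
and **assume that $\epsilon\ge0$**. By Property 2(ii), the remainder
$$\varrho(X)=\psi_r(X)-\psi_r(\epsilon)-\psi_r'(\epsilon)(X-\epsilon)-c(X-\epsilon)^2$$
is nonnegative. Define
$$\mathcal T=\mathbb E\varrho(X_\pm),\qquad \mathcal D=cV+\mathcal T,\qquad \tau=\Psi(r)\,[\varrho(X_+)-\varrho(X_-)].$$
Then
$$\mathbb E|\zeta|=\chi(r)\,(\psi_r(\epsilon)+\mathcal D),\qquad \mathbb E|\tau|\le\chi(r)\mathcal T .\tag{B.5}$$

Put $\delta=(X_+-X_-)/2$ and $w=(X_++X_-)/2$, so that $V=\mathbb E\delta^2+\operatorname{Var}w$. Then
$$\bar\zeta-\tau=-\chi(r)\,\kappa\,\delta,\qquad \kappa=-\psi_r'(\epsilon)+2c(\epsilon-w).\tag{B.6}$$
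The function $-\psi_r'(\epsilon)+2c\epsilon$ is nonincreasing, and $1-1/b(r)\le w\le1$. Hence $0\le\kappa\le1.685$. If $\epsilon\le0.86$, then $0.14\,b(r)>b(1.6)$ gives the further bound $\kappa\ge M(1.6)/\mu-0.28c\ge1/2$.

Finally, define $\omega\in[0,1]$ by $\mathbb E[u\tilde\eta]=h(r)(1-\omega)$. Then $\mathbb Ee=b(r)\epsilon+h(r)\omega$. Averaging Property 5(ii), solving for $\omega$ and using (A.1) gives
$$\omega\le0.801\,h(r)b(r)\,\epsilon+1.09\,\mathbb Ev^2 .\tag{B.7}$$

**Property 6.** *Let $\mathcal I=\mathbb E[(\zeta-\tau)\,\Pi\tilde\eta]/(b(r)h(r))$. If $0\le\epsilon\le0.86$, then*
$$\mathcal I-5.6\,\mathcal T\ \ge\ 7.5\,(1-\epsilon)^{3/2}-6.5\,\frac{\mathbb E|\zeta|}{\chi(r)}+0.004\,\epsilon+0.05\,\mathcal D .$$

*Proof.* Put $\rho=1-\epsilon$. We have $\Pi\tilde\eta=h(r)(1-\omega)u-r\,\Pi\bar v$, and both $\Pi\bar v$ and $\tau$ are constant on lines. Therefore
$$\mathcal I=\rho(1-\omega)+\frac{r\,m(r)}{h(r)}\,\mathbb E[\kappa\delta\,\Pi\bar v].$$
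Since $\Pi$ is an orthogonal projection,
$$\mathbb E[\kappa\delta\,\Pi\bar v]=\mathbb E\big[(\kappa\delta-\tfrac12\bar v)\Pi\bar v\big]+\tfrac12\|\Pi\bar v\|_2^2\ \ge\ -\tfrac18\,\mathbb E(2\kappa\delta-v)^2 .$$
With (A.1) and (B.7), this gives
$$\mathcal I\ge\rho-0.801\,h(r)b(r)\rho\epsilon-\mathbb E\big[1.09\rho v^2+\tfrac18(2\kappa\delta-v)^2\big].$$

The bracket is convex in $v$, so it is largest at $v=0$ or at $v=\delta\pm w$. At $v=0$ it is at most $1.42\,\delta^2$. At $v=\delta\pm w$, apply (B.2) with $x=2\kappa-1$. The expectation of the bracket is thus at most
$$2.69\,\mathbb E\delta^2+k(\rho)\,\mathbb Ew^2\le2.69\,V+k(\rho)\epsilon^2 .$$
We have $2.69\,V+5.6\,\mathcal T\le6.45\,\mathcal D$. Property 3 and (B.5) complete the proof. ∎

## Appendix C. Proof of Theorem 2

The bases described in the theorem give equality, and its last assertion follows from (2) and Property 1. We prove the rest by induction on $d$. The case $d=0$ is trivial.

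### C.1. An extremal dictionary

Fix $J$ and let $W(\beta)=\max_{\mathbf A}\,[\Lambda(\mathbf A)-\beta\|\mathbf A\|_F^2]$. The maximum exists, and $W$ is continuous with $W\le d$.

Suppose that $W(\beta_0)\ge d\,\nu(\beta_0)$ for some $\beta_0<\beta_c$. Since $\nu(0^+)=1$, the ratio $W/\nu$ attains its maximum over $(0,\beta_0]$. Let $\beta$ be any point where it does. Let $\mathbf A$ be any maximizer at $\beta$, with its zero columns removed.

It suffices to show that the columns of $\mathbf A$ form an orthogonal basis with squared norms $s_\beta$. Indeed, the maximal ratio then equals $d$, so the same argument applies with $\beta=\beta_0$.

Put $t=s_\beta^{-1/2}$. From now on, $b,h,\chi$ without an argument are evaluated at $t$, and $\nu,W$ at $\beta$. Note that $t\chi\le h$. Define
$$\lambda_j=t/t_j,\qquad \rho_j=q_j/b,\qquad \Delta=\sum_j(\rho_j-\lambda_j^2),$$
$$\mathbf S=t^2\mathbf A\mathbf A^T,\qquad \mathbf H=\mathbb E[\mathbf y\mathbf g^T].$$

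**Optimality in $\mathbf A$.** Let $\mathbf z$ be any measurable choice of codes. The smooth function
$$\mathbf A'\mapsto d-\mathbb E|\mathbf g-\mathbf A'\mathbf z|^2-2\,\mathbb E\|\mathbf z\|_1-\beta\|\mathbf A'\|_F^2$$
lies below the maximized function and touches it at $\mathbf A$. Hence $\mathbb E[\mathbf y\mathbf z^T]=\beta\mathbf A$, and so $\mathbb E|z_j|=\beta|\mathbf a_j|^2$.

This holds both for a choice that maximizes $|z_j|$ and for one that minimizes it. The sign of $z_j$ is determined by $\mathbf y$. The code is therefore almost surely unique, and Appendix B.2 applies. We obtain
$$\mathbb E|\zeta_j|=\chi\lambda_j^3,\qquad \mathbf H=t\chi\,\mathbf S+\mathbb E[\mathbf y\mathbf y^T],\qquad t\chi\,\mathbf n_j^T\mathbf S\mathbf n_j=\mathbb E[\eta_j(u_j-\eta_j)].\tag{C.1}$$

**Optimality in $\beta$.** By (B.3), $W=\nu\sum_j\rho_j+2t\chi\Delta$. For $\beta'<\beta$,
$$W+(\beta-\beta')\|\mathbf A\|_F^2\le W(\beta')\le W\,\nu(\beta')/\nu .$$
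Letting $\beta'\uparrow\beta$ gives $\sum_j\lambda_j^2\le W/\nu$. Together with $W\ge d\nu$, this yields
$$\Delta\ge0,\qquad d-\sum_j\rho_j\le2t\chi\Delta/\nu .\tag{C.2}$$

**The induction hypothesis.** Let $\mathbf e$ be a unit vector, and project $\mathbf g$ and the atoms onto $\mathbf e^\perp$. Keeping the same code lowers the loss by $\frac12\langle\mathbf y,\mathbf e\rangle^2$. By (C.1) and induction, $W\le(d-1)\nu+1-\mathbf e^T\mathbf H\mathbf e$. Thus
$$0\preceq\mathbf H\preceq(1-\nu)\mathbf I\preceq3h\,\mathbf I .\tag{C.3}$$

**Reduction.** It remains to prove that $\lambda_j=\rho_j=1$ for all $j$. In that case equality holds in Jensen's inequality
$$\lambda_j^3=\mathbb E\,\psi_t\big(1-Q(T_+)/Q(t)\big)\ge\psi_t(1-\rho_j),\tag{C.4}$$
which is an integrated form of the Gaussian shift inequality [21]. So $T_\pm=t$ almost surely, and $\eta_j$ is $u_j$ clipped to $[-t,t]$. By (C.1), $\mathbf n_j^T\mathbf S\mathbf n_j=1$, so the atoms are orthogonal. Each contributes $\nu$ to $W\ge d\nu$, so there are $d$ of them.

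### C.2. The case $t\ge t_*$

If $\lambda_j\le1$, then (C.4) gives $\rho_j\le1$. Property 2(i) then gives $\lambda_j^2\ge\rho_j$, strictly unless both equal $1$.

If $\lambda_j>1$, then (B.3) gives
$$b\rho_j\le\Gamma(|\mathbf a_j|^2)+\beta|\mathbf a_j|^2\le\nu+2t\chi\lambda_j^2<b\lambda_j^2 .$$

Since $\Delta\ge0$, all the $\lambda_j$ and $\rho_j$ equal $1$.

### C.3. The case $t<t_*$: atom-wise bounds

Put $\mathbf R=\mathbf H/h-\mathbf I$. By (A.1), (C.1) and (C.3),
$$t\chi\ge0.82\,h,\qquad \nu\ge0.64,\qquad \|\mathbf R\|_{\rm op}\le2,\qquad \|\mathbf S\|_{\rm op}\le4 .$$
Since $\mathbf H$ is symmetric, $\langle\mathbf H\mathbf n,\mathbf g\rangle=\Pi\eta$. As $|\eta|\le t_j$, we get
$$t\chi\lambda^2\le\mathbf n^T\mathbf H\mathbf n\le|\mathbf H\mathbf n|\le\mu t/\lambda .\tag{C.5}$$
In particular, $\lambda\le1.07$.

We assign to each atom a function $\tau_j$ and a number $\mathrm{def}_j\ge0$, and prove that
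$$\Sigma_j:=\frac1b\,\mathbb E\big[(\zeta_j-\tau_j)\langle\mathbf R\mathbf n_j,\mathbf g\rangle\big]-\frac{7\,\mathbb E|\tau_j|}{b\lambda_j}+10.25\,(\lambda_j^2-\rho_j)\ \ge\ 0.003\,\mathrm{def}_j .\tag{C.6}$$

**Type 1: $\lambda^2\ge2.5\rho$.** Take $\tau=\zeta$ and $\mathrm{def}=\lambda^2$. Since $7\mu\le5.6$, we have $\Sigma\ge4.65\lambda^2-10.25\rho\ge0.55\lambda^2$.

**Preparation for the other types.** We use the construction preceding Property 6, with $r=\min(t,t_j)$. We must check that $\epsilon\ge0$. If $\lambda\le1$, then $r=t$ and this follows from (C.4).

Suppose $\lambda>1$, and put $\gamma=b(t_j)/b\le1.136$. Then
$$\log\gamma=\int_{t_j}^t\frac{dx}{M(x)}\le0.135\log\lambda,\qquad \gamma^{3/2}\le\frac{\chi(t_j)}\chi\le\gamma^{\pi/2},\tag{C.7}$$
where the last two bounds use $3/2\le\mathcal E\le\pi/2$ on $[0,t_*]$. Hence
$$\mathbb E|\zeta|/\chi(t_j)\ge\lambda^{2.78}>1.\tag{C.8}$$
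By (C.1) and Property 5(i),
$$t_j\mathbb E|\zeta|\le\mathbb E[\eta(u-\eta)]\le t_j\chi(t_j)+b(t_j)-q .$$
So $q\le b(t_j)$, that is, $\epsilon\ge0$. By (B.5) and (C.8), we also have $\mathcal D\ge2.78\log\lambda$.

**Type 2: $\lambda^2<2.5\rho$ and $\rho<0.14$.** Take $\mathrm{def}=\lambda^2$. Here $\lambda<0.6$ and $r=t$.

Put $\lambda_0=\psi_0(\epsilon)^{1/3}\le\lambda$ and $\vartheta=\lambda_0^2/\rho<2.5$. As a function of $T=b^{-1}(\rho)\ge t_*$, the ratio $\vartheta$ is increasing. It exceeds $1.29$ at $T=1.47$ and $2.5$ at $T=2.6$. Therefore
$$\vartheta\ge1.29,\qquad \lambda_0\vartheta=m(T)/\mu\ge0.39,\qquad \lambda_0\ge0.156 .$$

By (C.3), the component of $\mathbf H\mathbf n$ orthogonal to $\mathbf n$ has norm at most $1.5h$. By (B.6), the first term of $\Sigma$ is thus at least $-\rho-2.02\sqrt V$. We also have $\mathcal T\le\lambda^3-\lambda_0^3-cV$. Minimizing over $V$ gives
$$\Sigma-0.05\lambda^2\ \ge\ 4.6\lambda^2+5.6\lambda_0^3/\lambda-0.44\lambda-11.25\rho .$$
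The right side increases in $\lambda$ for $\lambda\ge\lambda_0$. At $\lambda_0$ it is at least $\rho\,[\vartheta(10.2-1.13\vartheta)-11.25]$, which is positive for $\vartheta\in[1.29,2.5]$. This proves (C.6).

**Type 3: $\lambda^2<2.5\rho$ and $\rho\ge0.14$.** Take $\mathrm{def}=\epsilon+\mathcal D$. We have $\epsilon\le0.86$. For $\lambda>1$ this holds because $1-\epsilon=\rho/\gamma\ge0.4/1.136$.

Let $\mathcal B=7.5\rho^{3/2}-6.5\lambda^3$. We use the inequality $\lambda\rho\le\frac13\lambda^3+\frac23\rho^{3/2}$.

If $\lambda\le1$, this inequality and Property 6 give
$$\lambda\Sigma\ge\mathcal I-5.6\,\mathcal T-\mathcal B\ge0.004\,\epsilon+0.05\,\mathcal D .$$

If $\lambda>1$, put $\gamma'=\gamma\lambda\,h(t_j)/h$. The function $h(x)/x$ decreases. The function $b(x)^{-1/2}h(x)/x$ increases on $(0,t_*]$, since its logarithmic derivative is at least $(\mu-x)/2$. Hence $\gamma\le\gamma'\le\gamma^{3/2}$, and
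$$\lambda\Sigma\ge\gamma'(\mathcal I-5.6\,\mathcal T)-\mathcal B .$$
Let $\mathcal B_0=7.5(1-\epsilon)^{3/2}-6.5\,\mathbb E|\zeta|/\chi(t_j)$. By (C.7), $\mathcal B\le\gamma^{3/2}\mathcal B_0$. By (C.8), $\mathcal B_0\le1$. Property 6 then gives
$$\lambda\Sigma\ge0.004\,\epsilon+0.05\,\mathcal D-(\gamma^{3/2}-\gamma).$$
Finally,
$$\gamma^{3/2}-\gamma\le\tfrac12\gamma^{3/2}\log\gamma\le0.082\log\lambda\le0.03\,\mathcal D .$$
Since $\lambda\le1.07$, (C.6) holds in both cases.

For atoms of type 3 we also record
$$\lambda\ge0.35,\quad|\lambda-1|\le2\,\mathrm{def},\quad V\le2.4\,\mathrm{def},\quad\mathbb Ev^2\le4.8\,\mathrm{def},\quad\omega\le6\,\mathrm{def},\quad\mathbb Ee\le2\,\mathrm{def}.\tag{C.9}$$
The first two follow from $\lambda^3\ge\rho^{\pi/2}$ when $\lambda\le1$, and from $\mathcal D\ge2.78\log\lambda$ otherwise. The others follow from $cV\le\mathcal D$, $v^2\le X_+^2+X_-^2$ and (B.7). The value of $e$ for the ramp $\eta$ is at most its value for $\tilde\eta$, and $\bar\eta=-t_j\bar v$.

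### C.4. The case $t<t_*$: summation over the atoms

Put
$$\mathrm{Def}=\sum_j\mathrm{def}_j,\qquad \mathbf x=\mathbf g-\mathbf y=\sum_j\zeta_j\mathbf n_j,\qquad \boldsymbol\Xi=\sum_j\tau_j\mathbf n_j .$$
By (B.3), $d-\operatorname{tr}\mathbf H=b\sum_j\rho_j$. Hence (C.2) gives
$$\frac1b\,\mathbb E\langle\mathbf x,\mathbf R\mathbf g\rangle=\frac1b\operatorname{tr}[(b\mathbf I-h\mathbf R)\mathbf R]\le\operatorname{tr}\mathbf R=\frac bh\Big(d-\sum_j\rho_j\Big)\le4\Delta .$$

Let $\mathbf A'$ be the matrix with columns $\lambda_j\mathbf R\mathbf n_j/7$, and let $\mathbf y'$ be the projection of $\mathbf g$ onto $K_{\mathbf A'}$. Then $|\langle\boldsymbol\Xi,\mathbf R\mathbf y'\rangle|\le7\sum_j|\tau_j|/\lambda_j$. Summing (C.6) and writing $\mathbf g=\mathbf y'+(\mathbf g-\mathbf y')$ gives
$$0.003\,\mathrm{Def}+6\Delta\ \le\ \frac2b\,\|\boldsymbol\Xi\|_2\,\Lambda(\mathbf A')^{1/2}.\tag{C.10}$$

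**First step: $\Lambda(\mathbf A')\le4.5\cdot10^{-10}\,\mathrm{Def}$.** Put $\sigma_j=\lambda_j|\mathbf R\mathbf n_j|$. By (C.5) and (A.1),
$$\sigma^2\le1.01+\lambda^2-1.64\lambda^4\le1.17,$$
so $7/\sigma\ge6.4$. Since $\mathbb E(|u|-x)_+^2\le4\phi(x)/x^3$, we have $\Gamma(\sigma^2/49)\le10^{-11}\sigma^2$.

For types 1 and 2, $\sigma^2\le4\,\mathrm{def}$. For type 3, split $\mathbf R\mathbf n$ along $\mathbf n$ and $\mathbf n^\perp$. Then (C.9) gives
$$\sigma\le\omega+|\lambda-1|+(t/h)\|v\|_2\le6.7\sqrt{\mathrm{def}} .$$
The last statement of Property 4 proves the claim.

**Second step: $\|\boldsymbol\Xi\|_2\le46\sqrt{\mathrm{Def}+\Delta}$.** Put $E_j=\lambda_j^2(u_j-\eta_j)-\zeta_j+\tau_j$. Then
$$\boldsymbol\Xi=(\mathbf I-\mathbf S)\mathbf x+\sum_jE_j\mathbf n_j .$$
The map $\mathbf g\mapsto\mathbf x$ is odd and 1-Lipschitz, so $\mathbb E[\mathbf x\mathbf x^T]\preceq\mathbf I$ by Theorem III. Thus
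$$\|\boldsymbol\Xi\|_2\le\|\mathbf I-\mathbf S\|_F+2\Big(\sum_j\|E_j\|_2^2/\lambda_j^2\Big)^{1/2}.$$

Every atom satisfies $\|E\|_2/\lambda\le22\sqrt{\mathrm{def}}$, as we now check.

- For type 1, $\|E\|_2\le\lambda^2$.
- For type 2, Theorem III on lines gives $\|\zeta-\bar\zeta\|_2\le\sqrt q\le\lambda$. By (B.6) and $cV\le\lambda^3$, we have $\|\bar\zeta-\tau\|_2\le2.1\lambda^{3/2}$. So $\|E\|_2/\lambda\le3.3\le22\lambda$.
- For type 3, let $\varpi=u-\eta-\zeta$. Its derivative in $u$ is $1-\eta'$ between the thresholds and $0$ elsewhere, so $\|\varpi-\bar\varpi\|_2^2\le\mathbb Ee$. Now
$$E=(\lambda^2-1)(u-\eta)+(\varpi-\bar\varpi)-\bar\eta-(\bar\zeta-\tau).$$
By (C.9), the four terms have norms at most $3$, $1.5$, $1$ and $2.1$ times $\sqrt{\mathrm{def}}$. We then use $\lambda\ge0.35$.

It remains to bound
$$\|\mathbf I-\mathbf S\|_F^2=\Big(d-\sum_j\lambda_j^2\Big)+\sum_j\lambda_j^2\,(\mathbf n_j^T\mathbf S\mathbf n_j-1).$$
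The first term is at most $2\Delta$ by (C.2). Atoms of types 1 and 2 contribute at most $3\,\mathrm{def}$ each. For type 3, (C.1) and Property 5(i) give
$$\lambda^2\,\mathbf n^T\mathbf S\mathbf n\le\lambda\,\chi(t_j)/\chi+(t/\chi)\,\mathbb Ee\le\max(\lambda,\lambda^2)+0.5\,\mathrm{def},$$
so the contribution is again at most $3\,\mathrm{def}$. Hence $\|\mathbf I-\mathbf S\|_F\le2\sqrt{\mathrm{Def}+\Delta}$, which proves the claim.

**Third step.** By the first two steps, the right side of (C.10) is at most $0.0023\,(\mathrm{Def}+\Delta)$. Therefore $\mathrm{Def}=\Delta=0$. Every atom is then of type 3 with $\epsilon=\mathcal D=0$, and (C.9) gives $\lambda_j=\rho_j=1$. This proves Theorem 2. ∎

## Appendix D. Proof of Theorem 1

Let $\mathbf A=(\alpha\theta)^{-1}\bigotimes_n\mathbf A^{(n)}$, $\mathbf U=\bigotimes_n\mathbf U^{(n)}$ and $s=\|\mathbf A\|_F^2/D$. The coding loss in $f$ is $\ell(\operatorname{vec}\boldsymbol{\mathcal X},\mathbf A)$.

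Given the support $\Omega$ of the mask, $\operatorname{vec}\boldsymbol{\mathcal X}=\mathbf U_\Omega\mathbf g$ with $\mathbf g\in\mathbb R^{|\Omega|}$. Projecting the residual onto the range of $\mathbf U_\Omega$ shows that $\ell(\mathbf U_\Omega\mathbf g,\mathbf A)\ge\ell(\mathbf g,\mathbf U_\Omega^T\mathbf A)$. Apply Theorem 2 and average over $\Omega$. For every $0<\beta<\beta_c$,
$$2\,\mathbb E\,\ell(\operatorname{vec}\boldsymbol{\mathcal X},\mathbf A)\ \ge\ pD(1-\nu(\beta))-p\beta\|\mathbf U^T\mathbf A\|_F^2\ \ge\ pD\,(1-\nu(\beta)-\beta s).\tag{D.1}$$
The inequality of arithmetic and geometric means gives
$$\sum_n\|\mathbf A^{(n)}\|_F^2\ge N(\alpha^2\theta^2Ds)^{1/N}.\tag{D.2}$$

Hence $f\ge\widehat F(s)$, where $\widehat F$ is $F$ with $\widehat\Gamma$ in place of $\Gamma$. The function $\widehat F$ is concave on $[0,s_c]$, and it equals $F$ at $0$ and on $[s_c,\infty)$. So $\min\widehat F=f^\star$, which proves (i). Statement (ii) follows by substitution in (1).

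For (iii), suppose that $f=f^\star<pD/2$. Then $s>0$, $s$ minimizes $\widehat F$, and $\widehat F'(s)=0$. If $s\le s_c$, concavity would give $\widehat F(0)\le\widehat F(s)$, a contradiction. So $s$ minimizes $F$ and $s=s_\beta$ for some $\beta<\beta_c$. For this $\beta$, both (D.1) and (D.2) are equalities.

It follows that $\mathbf A=\sqrt s\,\mathbf U\mathbf V$ for some matrix $\mathbf V$. By the equality case of Theorem 2, for every support $\Omega$ of positive probability, the nonzero restrictions to $\Omega$ of the columns of $\mathbf V$ form an orthonormal basis.

Any two indices occur together in some support, so $\mathbf V\mathbf V^T=\mathbf I$. Each column of $\mathbf V$ thus has norm at most $1$. If its restriction to $\Omega$ is nonzero, that restriction has norm $1$, and the column vanishes outside $\Omega$. Any two indices are also separated by some support. So every nonzero column of $\mathbf V$ is a signed coordinate vector, and each coordinate occurs exactly once.

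A nonzero rank-one tensor determines its factors up to scale. The nonzero columns of $\mathbf A^{(n)}$ are therefore multiples of the columns of $\mathbf U^{(n)}$, one for each column, and they have a common norm. Equality in (D.2) shows that this norm is $c_n$. ∎
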